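# Computing the Cholesky factor of a finite horizon Gramian with polynomial coefficients to relative accuracy, and a nearly sharp oscillation bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, finite horizon Gramians of $n$-dimensional linear systems whose coefficients are polynomials of degree at most $d$ in time are studied. A method is given which, in exact arithmetic, produces a Cholesky factor whose Gramian has relative error at most $\varepsilon$ in every direction. Its cost does not depend on the conditioning of the Gramian. If the system matrix is bounded by $M$ within distance one of the time interval, then expansions of order $n^{o(1)}(n^2d+nM)+\log_2(1/\varepsilon)$ suffice, while order $\lfloor n^2/4\rfloor d-1$ is necessary. The analysis rests on a new oscillation theorem. If the system matrix is bounded by $M$ on the disc of radius five, then every nonzero linear combination of the components of a solution has at most $n^{o(1)}(n^2d+nM)$ zeros in the unit disc. The bound of Grigoriev and Yakovenko for this problem is doubly exponential in $n^2d$, and the exponent two obtained here is optimal. The proof uses the positivity, due to Karp and Purbhoo, of the Plücker coordinates of the Wronski map.

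## 1. Introduction

Let $A(t)\in\mathbb C^{n\times n}$ and $B(t)\in\mathbb C^{n\times m}$ be matrix polynomials of degree at most $d$, where $d\ge1$. The object of this article is the Gramian

$$
G=G(A,B)=\int_0^1F(t)F^*(t)\,dt,\qquad F=\Psi B,\qquad \Psi'=\Psi A,\quad\Psi(0)=I. \tag{1.1}
$$

It is the value at $t=1$ of the solution, started from zero, of the Lyapunov differential equation with coefficients $A(1-t)$ and $B(1-t)$. For constant coefficients $\Psi(t)=e^{At}$, and $G$ is the Gramian considered by Stillfjord and Tronarp [15]. An upper triangular matrix $\widehat U$ is sought such that $\widehat G=\widehat U^*\widehat U$ satisfies

$$
(1-\varepsilon)G\preceq\widehat G\preceq(1+\varepsilon)G \tag{1.2}
$$

in the positive semidefinite order. The size of the data is measured in the spectral norm by numbers $M$ and $0<\eta\le1$ such that

$$
\|A(t)\|\le M\quad\text{for all } t\in\mathbb C \text{ with }\operatorname{dist}(t,[0,1])\le\eta. \tag{1.3}
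$$

Throughout, $C$ denotes absolute constants, and $\chi$ denotes quantities of the form

$$
\chi=\exp\big(C\sqrt{\log 2n}\,\big)=n^{o(1)}.
$$

The constants may change between occurrences.

### 1.1. Computational issues

Minimal control energies and Gaussian likelihoods depend on $G^{-1}$ and $\det G$. These are not controlled by a small normwise error, since $G$ can be arbitrarily close to singular. They are controlled by (1.2), and so is the Cholesky factor.

For constant coefficients, the method of [15] preserves the range of $G$ once sufficiently many doublings are made. This relies on the range being an invariant subspace of $A$, and it fails for time-varying data. Take

$$
A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad B(t)=\begin{bmatrix}-t\\1\end{bmatrix},\qquad F(t)=\begin{bmatrix}0\\e^t\end{bmatrix},
$$

so that $G$ has rank one. On the first subinterval, the Legendre approximation of $e^{At}$ in [15] has diagonal entries $e_0(t)$ of degree exactly $q$, and an off-diagonal entry $e_1(t)$ of degree at most $q$. Its product with $B$ has the linearly independent entries $e_1-te_0$ and $e_0$. Inserting it in (1.1) therefore gives rank two, whatever the order and the step length.

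A more basic difficulty is that (1.2) requires every function $v^*F(t)$ to be resolved relative to its own size. Such a function may be tiny because of cancellation, and may then vary much faster than $\Psi$ does. Novikov [10] showed that a bound on $A$ alone does not limit its number of zeros.

### 1.2. Contribution

Let $b(t)$ be a polynomial column vector of degree at most $d$. A function $f=xb$, where the row vector $x(t)$ solves $x'=xA$, is called an *output* of $(A,b)$. The following results are obtained.

1. **Growth and oscillation (Theorem 4.2).** If $\|A\|\le M$ on a disc of radius $5\rho$, then the maximum of an output grows by a factor of at most $e^N$ between the concentric discs of radii $\rho$ and $4\rho$, where
$$N=\chi\,(n^2d+n\rho M).$$
A nonzero output has at most $N$ zeros in the disc of radius $3\rho$.

2. **Relative accuracy (Theorem 5.2).** Under (1.3), the method of Section 2 attains (1.2) in exact arithmetic with $O(1/\eta)$ steps of order $\chi(n^2d/\eta+nM)+\log_2(1/\varepsilon)$. Controllability is not assumed. The result is the exact Gramian of a nearby pair of the same degree (Corollary 5.3).

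3. **Quadrature (Theorem 5.4).** If (1.3) holds with $\eta=1$, then a fixed composite Gauss rule with $\chi(n^2d+nM)+O(\log(1/\varepsilon))$ nodes attains (1.2) for all such pairs.

4. **Lower bounds (Theorem 6.1).** Outputs can have $\lfloor n^2/4\rfloor d-1$ prescribed zeros, however small $M$ is. For $\rho=\eta=1$, $M\le nd$ and fixed $\varepsilon$, the number of zeros, the order of the method and the number of nodes above are optimal up to the factor $\chi$.

The method is described in Section 2. Section 3 contains the main technical result, which concerns general spaces of holomorphic functions. It is applied to outputs in Section 4. The error analysis and the lower bounds follow in Sections 5 and 6, and Section 7 concludes.

### 1.3. Related work

*Gramians.* For constant coefficients, the doubling recursion of Van Loan [16] was turned into a method for the Cholesky factor in [15]. That paper preserves the controllable subspace as a safeguard for the accuracy of the factor, and (1.2) is a quantitative form of this requirement. Its use of Legendre coefficients followed by a QR decomposition is retained here. Preservation of definiteness by time-stepping methods was studied by Dieci and Eirola [4].

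*Oscillation of linear systems.* Novikov and Yakovenko [12] bounded the number of zeros of an output by a tower of exponentials. Building on work of Grigoriev (see [5]), Yakovenko [18, Theorem 1] proved the bound $\max(M,2)^{2^{O(n^2d)}}$ in the unit disc, where $b$ is constant and $M$ bounds the coefficients of $A$. He also observed that Jensen's inequality gives far better bounds for most outputs. A doubly exponential bound for Fuchsian systems is given in [3]. Recently, a polynomial bound for Abelian integrals was obtained through estimates in the Hodge norm [19].

*Wronskians.* Zeros of a linear combination can be counted by combining Rolle's theorem with the Frobenius–Pólya factorization [13]; see [17, 11, 7, 2]. This adds up the numbers of zeros of $n$ Wronskians. Together with Proposition 4.1 below, it already gives a polynomial bound for real zeros, which is cubic in $n$ up to a logarithm. The main point of Section 3 is that the sum can be replaced by $n^{o(1)}$ times the common bound for its terms. The tool is a theorem of Karp and Purbhoo [6], which extends the work of Mukhin, Tarasov and Varchenko [9] on the Shapiro conjecture. It does not appear to have been used for growth estimates of this kind before.

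## 2. Sketch of algorithm

Fix integers $s\ge0$ and $q\ge\max(n,d)$. Put $h=2^{-s}$, $t_j=jh$ and $I_j=[t_j,t_{j+1}]$ for $0\le j<2^s$.

### 2.1. The local approximations

Let $F_j(t)=\Psi(t_j)^{-1}F(t)$, and let $P_j$ be its Taylor polynomial of degree $q$ at $t_j$. Denote the coefficients of $A$ and $B$ in powers of $t-t_j$ by $A_i$ and $B_i$. Then

$$
Y_0=I,\qquad (k+1)Y_{k+1}=\sum_iY_{k-i}A_i,\qquad P_j(t)=\sum_{k=0}^q(t-t_j)^k\sum_iY_{k-i}B_i,
$$

where $0\le i\le\min(k,d)$. The truncation is applied to the product $\Psi B$ and not to $\Psi$. This avoids the failure in Section 1.1.

### 2.2. The matching step

The matrices $\Psi(t_j)$ are replaced by matrices $X_j$ which match neighbouring expansions. Set $X_0=I$, and for $j\ge1$ let $X_j$ minimize

$$
\int_{I_j}\|X_jP_j(t)-X_{j-1}P_{j-1}(t)\|_F^2\,dt. \tag{2.1}
$$

The approximated Gramian is

$$
\widehat G=\sum_j\int_{I_j}X_jP_j(t)P_j^*(t)X_j^*\,dt. \tag{2.2}
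$$

Let $V_j$ and $V_j^-$ be the $n\times m(q+1)$ matrices of coefficients of $P_j$ and $P_{j-1}$ in the orthonormal Legendre basis of $I_j$. Then one may take $X_j=X_{j-1}V_j^-V_j^\dagger$, where $\dagger$ denotes the pseudoinverse. The factor $\widehat U$ is obtained from a QR decomposition of the stacked matrices $(X_jV_j)^*$. The total cost is

$$
O\big(2^s(qdn^2(n+m)+q^2nm)\big) \tag{2.3}
$$

arithmetic operations, square roots and tests for zero.

## 3. Growth of functions with controlled Wronskians

Write $|g|_\rho=\max_{|t|\le\rho}|g(t)|$, and let $W(g_1,\dots,g_k)$ denote the Wronskian. The aim of this section is to bound the growth of every function in a space by the growth of one nested sequence of Wronskians.

### 3.1. Preliminaries

Cartan's lemma [8] states that a monic polynomial of degree $\nu$ has modulus at least $(H/2e)^\nu$ outside discs whose radii sum to at most $H$. The following consequence is standard.

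**Lemma 3.1.** *Let $g\not\equiv0$ be holomorphic near $|t|\le4$, with $|g|_4\le e^\beta|g|_1$ and $\beta\ge1$. Then $g$ has at most $C\beta$ zeros $\zeta$ in $|t|\le3$, and*

$$
|g'(t)/g(t)|\le C\beta+\sum_\zeta|t-\zeta|^{-1}\qquad\text{for }|t|\le2.
$$

*If $0<H\le1/2$, then $|g(t)|\ge H^{C\beta}|g|_4$ for $|t|\le2$ outside discs whose radii sum to at most $H$.*

*Proof.* A Blaschke factor of the disc of radius $4$ with its zero in $|t|\le3$ has modulus at most $16/19$ on $|t|\le1$. Hence the number $\nu$ of these zeros is at most $C\beta$.

Let $Q=\prod(t-\zeta)$. Since $|Q|\ge1$ on $|t|=4$, the function $u=\log|g|_4-\log|g/Q|$ is nonnegative. It is harmonic in $|t|<3$, and it is at most $\beta+\nu\log4$ at some point of the unit disc. By Harnack's inequality, $u$ and $|\nabla u|$ are at most $C\beta$ on $|t|\le2$. The remaining claims follow from this and Cartan's lemma. ∎

Let $\mathcal U$ be a space of functions with basis $g_1,\dots,g_k$, and let $z$ be a regular point at which their Wronskian is nonzero. The *Cauchy kernel* $K_{\mathcal U}(\cdot,z)$ is the element of $\mathcal U$ whose derivatives of orders $0,\dots,k-1$ at $z$ are $0,\dots,0,1$. By Cramer's rule,

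$$
K_{\mathcal U}(t,z)=\sum_{l=1}^k(-1)^{k-l}g_l(t)\frac{W(g_1,\dots,\widehat{g_l},\dots,g_k)(z)}{W(g_1,\dots,g_k)(z)}, \tag{3.1}
$$

where the hat denotes omission. The normalized kernel is

$$
\kappa_{\mathcal U}(t,z)=(k-1)!\,K_{\mathcal U}(t,z)/(t-z)^{k-1}.
$$

### 3.2. Spaces of polynomials

Suppose that $\mathcal U$ has a basis of polynomials of degrees $e_1>\dots>e_k$. Its Wronskian has $D=\sum_le_l-k(k-1)/2$ zeros $\zeta_1,\dots,\zeta_D$, counted with multiplicity. Let the symmetric group on $\{1,\dots,D\}$ act unitarily on the irreducible module of the partition $(e_l-k+l)_{l=1}^k$.

For $X\subset\{1,\dots,D\}$, let $\Pi_X$ be the average of the permutations which fix every index outside $X$. It is an orthogonal projector, and $\Pi_{X'}\preceq\Pi_X$ whenever $X\subset X'$.

**Proposition 3.2** (Karp and Purbhoo [6, Theorem 1.3(ii) and (v)]). *There is a unit vector $w$ in this module such that, for all $l\ge0$ and $z\notin\{\zeta_i\}$,*

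$$
l!\sum_{|X|=l}\Big(\prod_{i\in X}\frac1{z-\zeta_i}\Big)\Pi_Xw=\partial_t^{k-1+l}K_{\mathcal U}(t,z)\big|_{t=z}\;w.
$$

In the terminology of [6], the scalar on the right is the ratio of the Plücker coordinates of the one-row partition $(l)$ and the empty partition, for the space translated by $z$. Part (v) of the cited theorem provides the common eigenvector $w$. Part (ii) shows that the operators transform under translation as the Plücker coordinates do, so that $w$ does not depend on $z$.

The next proposition says that distant zeros of the Wronskian act like the zeros of a single polynomial of degree $q$, although there may be about $kq$ of them.

**Proposition 3.3.** *Let $\mathcal U$ be a $k$-dimensional space of polynomials of degree at most $q$, and let $\mathcal Z$ be a set of distinct zeros of its Wronskian. For each $\zeta\in\mathcal Z$, let $\mu_\zeta\ge1$ be an integer with the following properties:*

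- *for every $t$, the function $K_{\mathcal U}(t,\cdot)$ has a pole of order at most $\mu_\zeta$ at $\zeta$;*
- *the Wronskian vanishes to order at most $k\mu_\zeta$ at $\zeta$.*

*If $z\notin\mathcal Z$ is at distance at least $R>0$ from all the other zeros, then*

$$
|\kappa_{\mathcal U}(z+\tau,z)|\le\Big(1+\frac{|\tau|}R\Big)^q\prod_{\zeta\in\mathcal Z}\Big[ek\Big(1+\frac{|\tau|}{|z-\zeta|}\Big)\Big]^{\mu_\zeta}.
$$

*Proof.* Put $\pi_X=w^*\Pi_Xw$. These numbers are nonnegative and do not increase when $X$ grows. Proposition 3.2 and Taylor's formula give

$$
\kappa_{\mathcal U}(z+\tau,z)=\sum_X\pi_X\binom{k-1+|X|}{|X|}^{-1}\prod_{i\in X}\frac\tau{z-\zeta_i}. \tag{3.2}
$$

Let $\zeta\in\mathcal Z$ and $Y_\zeta=\{i:\zeta_i=\zeta\}$. The coefficient of $\tau^l(z-\zeta)^{-l}$ in (3.2) is a positive multiple of the sum of $\pi_X$ over $X\subset Y_\zeta$ with $|X|=l$. It vanishes for $l=\mu_\zeta+1$. By nonnegativity and monotonicity, $\pi_X=0$ whenever $|X\cap Y_\zeta|>\mu_\zeta$.

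In each remaining term, let $X'$ be the part of $X$ outside all the sets $Y_\zeta$. Replacing $X$ by $X'$ in $\pi_X$ and in the binomial coefficient does not decrease the modulus of the term. With $x=|\tau|/R$ it follows that

$$
|\kappa_{\mathcal U}(z+\tau,z)|\le\Big[\sum_X\pi_X\binom{k-1+|X|}{|X|}^{-1}x^{|X|}\Big]\prod_{\zeta\in\mathcal Z}\sum_{l\le\mu_\zeta}\binom{k\mu_\zeta}l\Big|\frac\tau{z-\zeta}\Big|^l.
$$

The inequality $\sum_{l\le\mu}\binom{k\mu}l\le(ek)^\mu$ gives the stated bound for the product.

It remains to bound the bracket. The element $\sum_{|X|=l}\Pi_X$ is central in the group algebra, so it acts as a scalar. The bracket therefore depends only on $x$ and the degrees $e_l$. By (3.2), it equals $\kappa_{\mathcal U_0}(1+x,1)$ for $\mathcal U_0=\operatorname{span}\{t^{e_1},\dots,t^{e_k}\}$, whose Wronskian is a multiple of $t^D$.

The kernel $K_{\mathcal U_0}(1+x,1)$ is the divided difference of $\xi\mapsto(1+x)^\xi$ at $e_1,\dots,e_k$. Indeed, the $l$th derivative of $(1+x)^\xi$ at $x=0$ is a monic polynomial of degree $l$ in $\xi$, so this divided difference has the required derivatives. By the mean value theorem, there is $\xi\in[0,q]$ such that

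$$
\kappa_{\mathcal U_0}(1+x,1)=(1+x)^\xi\Big(\frac{\log(1+x)}x\Big)^{k-1}\le(1+x)^q.\qquad∎
$$

### 3.3. Blocks of the factorization

For the rest of this section, $f_1,\dots,f_r$ are linearly independent functions which are holomorphic near $|t|\le4$, and $r\le n$. Put $W_0=1$ and $W_j=W(f_1,\dots,f_j)$, and assume that

$$
|W_j|_4\le e^\beta|W_j|_1\quad(1\le j\le r),\qquad\beta\ge n^2. \tag{3.3}
$$

The functions are scaled so that $|W_j|_4=1$. It is also assumed that all zeros of each $W_j$ in $|t|\le1$ are simple. This last assumption is removed in the proof of Theorem 3.7.

For $0\le i<j\le r$ and $k=j-i$, let $\mathcal U_{ij}$ be the span of the holomorphic functions

$$
g_l=W(f_1,\dots,f_i,f_l),\qquad i<l\le j.
$$

Two classical facts are used [13]. The first is the identity

$$
W(g_{l_1},\dots,g_{l_\nu})=W_i^{\nu-1}\,W(f_1,\dots,f_i,f_{l_1},\dots,f_{l_\nu}). \tag{3.4}
$$

In particular, $\mathcal U_{ij}$ has Wronskian $W_i^{k-1}W_j$. The second is that $W_i^{-1}\mathcal U_{ij}$ is the null space of

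$$
L_{ij}=(\partial-a_j)\cdots(\partial-a_{i+1}),\qquad a_l=\frac{W_l'}{W_l}-\frac{W_{l-1}'}{W_{l-1}}.
$$

The operator $L_{ii}$ is the identity.

By (3.1) and (3.4), the function $W_i(z)W_j(z)K_{\mathcal U_{ij}}(t,z)$ is holomorphic in both variables. It vanishes to order $k-1$ on the diagonal. Hence

$$
H_{ij}(t,z)=W_i(z)W_j(z)\,\kappa_{\mathcal U_{ij}}(t,z) \tag{3.5}
$$

is holomorphic as well. The Cauchy kernel of the null space of $L_{ij}$ is

$$
K_{ij}(t,z)=\frac{H_{ij}(t,z)}{W_i(t)W_j(z)}\,\frac{(t-z)^{k-1}}{(k-1)!}. \tag{3.6}
$$

Since $L_{ij}=L_{lj}L_{il}$ for $i<l<j$, variation of constants gives

$$
K_{ij}(t,z)=\int_z^tK_{il}(t,u)K_{lj}(u,z)\,du \tag{3.7}
$$

along any path which avoids the zeros of the Wronskians.

Let $0<\rho_*\le1$ be a parameter, to be fixed later, and put $\lambda=\beta\log(2n/\rho_*)$. The constants below do not depend on $\rho_*$. By Lemma 3.1, there are discs whose radii sum to at most $\rho_*/1000$ such that every $z$ with $|z|\le1$ outside them satisfies, for all $j$,

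$$
|W_j(z)|\ge e^{-C\lambda},\qquad\Big|\frac{W_j'(t)}{W_j(t)}\Big|\le\frac{C\beta}\delta\quad\text{for }|t-z|\le\delta:=\frac{\rho_*}{Cn\beta}. \tag{3.8}
$$

To see this, take $H=\rho_*/(2000n)$ for each $W_j$, and add a disc of radius $2\delta$ around each of the at most $Cn\beta$ zeros. Points outside these discs are called *good*. A circle centred at the origin is good if all its points are. The radii in $(0,1]$ of the other circles form a set of measure at most $\rho_*/500$.

For $\rho_*\le\rho\le1$ and $N\ge0$, let $\mathcal P(\nu,\rho,N)$ denote the statement that

$$
|H_{ij}(t,z)|\le e^N\qquad\text{for }|t|,|z|\le\rho\text{ and }0<j-i\le\nu.
$$

Since $H_{j-1,j}(t,z)=W_j(t)W_{j-1}(z)$, the statement $\mathcal P(1,1,0)$ holds.

For a block of size $k$, write $J_zg=(g(z),\dots,g^{(k-1)}(z))$. This vector is measured in the maximum norm.

**Lemma 3.4.** *Assume $\mathcal P(\nu,\rho,N)$ and $0<j-i\le\nu$. If $z$ is good and $|z|\le\rho$, then*

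$$
|g|_\rho\le e^{N+C\lambda}|J_zg|\qquad\text{for all }g\in\mathcal U_{ij}.
$$

*Proof.* Put $y=g/W_i$. Then

$$
y(t)=\sum_{l=i+1}^j(L_{i,l-1}y)(z)\,K_{il}(t,z).
$$

Indeed, both sides are annihilated by $L_{ij}$, and they give the same values at $z$ under each of $L_{ii},\dots,L_{i,j-1}$. By (3.6) and (3.8), $|W_i(t)K_{il}(t,z)|\le e^{N+C\lambda}$ for $|t|\le\rho$.

The function $W_iL_{i,l-1}y$ is obtained from $g$ by applying fewer than $k$ operators of the form $\partial-a_{l'}-W_i'/W_i$. Its value at $z$ does not change if $g$ is replaced by its Taylor polynomial of degree $k-1$ at $z$. This polynomial is bounded by $e|J_zg|$ on $|t-z|\le\delta$. Cauchy's estimate, with the radius reduced by $\delta/n$ for each operator, gives

$$
|W_i(z)(L_{i,l-1}y)(z)|\le e\,(C\beta/\delta)^n|J_zg|\le e^{C\lambda}|J_zg|.
$$

The last step uses $n\log\beta\le\beta$, which follows from $\beta\ge n^2$. Division by $W_i(z)$ costs another factor $e^{C\lambda}$. ∎

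### 3.4. Passing to a smaller scale

The following proposition is the central step. It shows that the exponent $N$ decreases in proportion to $|t-z|$.

**Proposition 3.5.** *Assume $\mathcal P(\nu,\rho,N)$ and $0<j-i\le\nu$. Then*

$$
|H_{ij}(t,z)|\le\exp\big(CN|t-z|/\rho+C\lambda\big)\qquad\text{for }|t|,|z|\le\rho/32.
$$

*Proof.* Write $\mathcal U=\mathcal U_{ij}$ and $k=j-i$. Choose $\Lambda=e^{N+C\lambda}$ so that it is at least $(12n/\rho)^n$ and at least the constant in Lemma 3.4. Choose an integer $q\le C(N+\lambda)$ such that $(2/3)^q\le\Lambda^{-3}$ and $q$ is at least twice the number of zeros of $W_i$ in $|t|\le\rho/4$.

*Step 1: polynomial approximation.* For $g\in\mathcal U$, let $Tg$ be the Hermite interpolant of degree at most $q$ with a double node at each of these zeros and the remaining nodes at the origin. Hermite's integral formula on $|t|=\rho$ gives

$$
|g-Tg|_{\rho/4}\le(2/3)^q|g|_\rho.
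$$

Lemma 3.4 and Cauchy's estimate then show, for every good $z$ with $|z|\le\rho/6$, that

$$
|g-Tg|_{\rho/4}\le\Lambda^{-1}|J_zg|,\qquad|J_z(g-Tg)|\le\Lambda^{-1}|J_zg|. \tag{3.9}
$$

Thus $J_zTg=(I+E(z))J_zg$ for a matrix with $\|E(z)\|_\infty\le1/(12n)$. In particular, $\widetilde{\mathcal U}=T\mathcal U$ has dimension $k$. Its Wronskian in the basis $(Tg_l)$ satisfies

$$
\widetilde W(z)=\det(I+E(z))\,W_i^{k-1}(z)W_j(z),\qquad|\det(I+E(z))-1|<1.
$$

*Step 2: poles of the new kernel.* Take a good circle $\Gamma$ with radius in $[\rho/8,\rho/6]$. Let $Z_i$ and $Z_j$ be the numbers of zeros of $W_i$ and $W_j$ inside it. By Rouché's theorem, $\widetilde W$ has $(k-1)Z_i+Z_j$ zeros inside $\Gamma$. Let $\mathcal Z$ be the set of these zeros and $y_\zeta$ their multiplicities.

Suppose that $k\ge2$ and that $\zeta$ is a zero of $W_i$ inside $\Gamma$. By (3.4), the Wronskian of any two elements of $\mathcal U$ vanishes at $\zeta$. The pairs $(g(\zeta),g'(\zeta))$ therefore span a space of dimension at most one. The same holds for $\widetilde{\mathcal U}$, because $T$ preserves these pairs.

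Consequently, every $l$-dimensional subspace of $\widetilde{\mathcal U}$ has a basis vanishing at $\zeta$ to orders at least $0,2,3,\dots,l$. Its Wronskian vanishes there to order at least $l-1$. It follows that $y_\zeta\ge k-1$. By (3.1), the pole of $K_{\widetilde{\mathcal U}}(t,\cdot)$ at $\zeta$ has order at most

$$
\mu_\zeta:=y_\zeta-k+2\ge1.
$$

In all other cases put $\mu_\zeta=y_\zeta$. Then $y_\zeta\le k\mu_\zeta$ for every $\zeta\in\mathcal Z$. Since the zeros of $W_i$ are simple,

$$
\sum_{\zeta\in\mathcal Z}\mu_\zeta\le Z_i+Z_j\le C\beta.
$$

*Step 3: size of the new kernel.* By Cartan's lemma, there is a good circle $\Gamma'$ with radius in $[\rho/32,\rho/16]$ on which $\prod_{\mathcal Z}|z-\zeta|^{\mu_\zeta}\ge e^{-C\lambda}$. The zeros of $\widetilde W$ outside $\Gamma$ are at distance at least $\rho/16$ from $\Gamma'$. Proposition 3.3 gives

$$
|\kappa_{\widetilde{\mathcal U}}(z+\tau,z)|\le\exp\big(16q|\tau|/\rho+C\lambda\big)\qquad\text{for }z\in\Gamma',\ |\tau|\le\rho/16. \tag{3.10}
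$$

*Step 4: comparison.* Fix $z\in\Gamma'$. Let $g=K_{\mathcal U}(\cdot,z)$, and let $\tilde g\in\mathcal U$ satisfy $T\tilde g=K_{\widetilde{\mathcal U}}(\cdot,z)$. Then $J_zg=J_zT\tilde g$, and this vector has norm one. By (3.9), $|J_z\tilde g|\le2$ and $|J_z(g-\tilde g)|\le2/\Lambda$. Lemma 3.4 and (3.9) now give $|g-T\tilde g|_{\rho/4}\le3$.

The function $g-T\tilde g$ vanishes to order at least $k-1$ at $z$. By the maximum principle,

$$
|\kappa_{\mathcal U}(t,z)-\kappa_{\widetilde{\mathcal U}}(t,z)|\le3(k-1)!\,(8/\rho)^{k-1}\le e^{C\lambda}\qquad\text{for }|t|\le\rho/4.
$$

Hence (3.10) holds for $\kappa_{\mathcal U}$ with a larger constant. By (3.5), it also holds for $H_{ij}$.

For fixed $\tau$, the function $z\mapsto H_{ij}(z+\tau,z)$ is holomorphic, so the bound extends to the interior of $\Gamma'$. The claim follows from $q\le C(N+\lambda)$. ∎

### 3.5. Merging blocks

**Lemma 3.6.** *There are absolute constants $\gamma\ge64$ and $C_1$ with the following property. If $p\ge1$ is an integer and $\rho/\gamma\ge\rho_*$, then $\mathcal P(\nu,\rho,N)$ implies $\mathcal P(p\nu,\rho/\gamma,N/2+C_1p\lambda)$.*

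*Proof.* Split a block of size $k=j-i\le p\nu$ into at most $p$ consecutive blocks of sizes $k_l\le\nu$. Take a good circle with radius in $[\rho/\gamma,2\rho/\gamma]$, and two distinct points $t,z$ on it. The shorter arc between them has length $\ell\le\frac\pi2|t-z|\le2\pi\rho/\gamma$.

Apply (3.7) repeatedly along this arc. The integration points divide it into arcs of lengths $x_l$, with $\sum_lx_l=\ell$. By (3.6), (3.8) and Proposition 3.5, the kernel of the $l$th block is bounded by

$$
\exp(CNx_l/\rho+C\lambda)\,\frac{x_l^{k_l-1}}{(k_l-1)!}.
$$

The convolution of the functions $x^{k_l-1}/(k_l-1)!$ is $x^{k-1}/(k-1)!$. Therefore

$$
|K_{ij}(t,z)|\le\exp(CN\ell/\rho+Cp\lambda)\,\frac{\ell^{k-1}}{(k-1)!}.
$$

Since $|W_i|,|W_j|\le1$, formula (3.6) gives

$$
|H_{ij}(t,z)|\le(\pi/2)^n\exp(2\pi CN/\gamma+Cp\lambda).
$$

Choose $\gamma\ge\max(64,4\pi C)$. The bound extends to $t=z$ by continuity, and to the interior of the circle by the maximum principle in each variable. ∎

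Iteration of this lemma gives the main result of the section.

**Theorem 3.7.** *There is a radius $\rho_*\in[1/\chi,1]$, depending only on $n$, with the following property. Let $f_1,\dots,f_r$, where $r\le n$, be linearly independent and holomorphic near $|t|\le4$, and let (3.3) hold. Then every $f$ in their span satisfies*

$$
|f|_{\rho_*}\le e^{\chi\beta}|f|_{\rho_*/2}.
$$

*Proof.* Suppose first that the zeros of the Wronskians in $|t|\le1$ are simple. Put

$$
L=\big\lceil\sqrt{\log2n}\,\big\rceil,\qquad p=\lceil e^L\rceil,\qquad\rho_*=\gamma^{-L},\qquad N=2C_1p\lambda.
$$

Then $p^L\ge n$, $\rho_*\ge1/\chi$ and $N\le\chi\beta$. Starting from $\mathcal P(1,1,N)$, $L$ applications of Lemma 3.6 give $\mathcal P(n,\rho_*,N)$.

Apply Lemma 3.4 to $\mathcal U_{0r}$, which is the span of the $f_j$, at a good point with $|z|\le\rho_*/4$. Cauchy's estimate gives $|J_zf|\le(4n/\rho_*)^n|f|_{\rho_*/2}$, and the claim follows.

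In the general case, it suffices to obtain simple zeros by an arbitrarily small perturbation. Indeed, (3.3) then holds with $2\beta$, and the conclusion passes to the limit.

Suppose inductively that $W_{j-1}$ has only simple zeros in $|t|\le1$. For a polynomial $\varphi$, put $\Phi=W(f_1,\dots,f_{j-1},\varphi)$. The coefficient of $\varphi^{(j-1)}$ in $\Phi$ is $W_{j-1}$, and for $j\ge2$ that of $\varphi^{(j-2)}$ is $-W_{j-1}'$. At no point of the disc do both vanish. Hence $\varphi$ can be chosen so that $\Phi$ is nonzero at the finitely many zeros of $W_j$ there.

Replacing $f_j$ by $f_j+\sigma\varphi$ replaces $W_j$ by $W_j+\sigma\Phi$. Its zeros in the disc are simple unless $-\sigma$ is one of the countably many critical values of $W_j/\Phi$. This completes the induction. ∎

## 4. Growth and oscillation of the outputs

It remains to find a basis of outputs which satisfies (3.3). It is provided by a QR decomposition of the controllability matrix of Silverman and Meadows [14] at a suitable point.

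**Proposition 4.1.** *Let $A$ and $b\not\equiv0$ have degree at most $d$, and let $\|A(t)\|\le M$ for $|t|\le4$. Then the space of outputs has a basis satisfying (3.3) with*

$$
\beta=C(n^2d\log2n+nM).
$$

*Proof.* Put $b_0=b$ and $b_{j+1}=b_j'+Ab_j$. Then $(xb)^{(j)}=xb_j$ and $\deg b_j\le(j+1)d$. Let $r\le n$ be maximal such that $b_0,\dots,b_{r-1}$ are linearly independent over $\mathbb C(t)$. For $1\le j\le r$, the exterior product

$$
\omega_j=b_0\wedge\dots\wedge b_{j-1}
$$

is a nonzero polynomial vector of degree at most $n^2d$.

Its inner product with a suitable constant unit vector is a scalar polynomial $p_j$ with $|p_j|_4=\max_{|t|\le4}\|\omega_j(t)\|$. Moreover, $|p_j|_4\le4^{n^2d}|p_j|_1$. Lemma 3.1 with $H=1/(2n)$ provides a point $t_0$ with $|t_0|\le1$ such that

$$
\|\omega_j(t_0)\|\ge(2n)^{-Cn^2d}\max_{|t|\le4}\|\omega_j(t)\|\qquad\text{for all }j\le r. \tag{4.1}
$$

Apply the Gram–Schmidt process to $b_0(t_0),\dots,b_{r-1}(t_0)$, giving orthonormal vectors $u_1,\dots,u_r$. Let $x_j$ solve $x_j'=x_jA$ with $x_j(t_0)=u_j^*$, and put $f_j=x_jb$. Then

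$$
W_j=\det(x_ib_{l-1})_{i,l\le j},\qquad|W_j(t_0)|=\|\omega_j(t_0)\|.
$$

For $|t|\le4$, Grönwall's inequality gives $\|x_i(t)\|\le e^{5M}$. The Cauchy–Binet formula and Hadamard's inequality then give $|W_j(t)|\le e^{5jM}\|\omega_j(t)\|$. Together with (4.1), this proves (3.3).

Finally, near $t_0$ the vector $b_r$ is a combination of $b_0,\dots,b_{r-1}$ with holomorphic coefficients. All outputs therefore satisfy one linear differential equation of order $r$ there. Hence $f_1,\dots,f_r$ span them. ∎

**Theorem 4.2.** *Let $A$ and $b$ be polynomials of degree at most $d$, where $d\ge1$, and let $\|A(t)\|\le M$ for $|t-c|\le5\rho$. With $N=\chi\,(n^2d+n\rho M)$, every output $f$ satisfies*

$$
\max_{|t-c|\le4\rho}|f(t)|\le e^N\max_{|t-c|\le\rho}|f(t)|.
$$

*If $f\not\equiv0$, it has at most $N$ zeros in $|t-c|\le3\rho$, counted with multiplicity.*

*Proof.* Assume $b\not\equiv0$, and let $|c'-c|\le4\rho$. Map the disc of radius $\rho$ around $c'$ affinely onto the disc of radius $4$. This preserves the degrees and replaces $M$ by $\rho M/4$. By Proposition 4.1 and Theorem 3.7,

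$$
\max_{|t-c'|\le2\delta_0}|f|\le e^{N_0}\max_{|t-c'|\le\delta_0}|f|,\qquad\delta_0=\rho\rho_*/8,\quad N_0=\chi(n^2d+n\rho M).
$$

Let $\rho\le R\le4\rho$, and let $c'$ run over the circle $|c'-c|=R-\delta_0$. It follows that the maximum of $|f|$ grows by a factor of at most $e^{N_0}$ when the radius around $c$ increases from $R$ to $R+\delta_0$. At most $\lceil24/\rho_*\rceil\le\chi$ such steps lead from $\rho$ to $4\rho$. The bound on the zeros follows from Lemma 3.1, after enlarging $\chi$. ∎

The next corollary uses the normalization of [18], where the bound is $\max(M,2)^{2^{O(n^2d)}}$.

**Corollary 4.3.** *If $A(t)=\sum_{i\le d}A_it^i$ with $\|A_i\|\le M$, then a nonzero output has at most $\chi\,d^2(n^2d+nM)$ zeros in the unit disc.*

*Proof.* On $|t|\le1+1/d$ one has $\|A(t)\|\le e(d+1)M$. Cover the unit disc by $Cd^2$ discs of radius $\rho=1/(5d)$ centred in it, and apply Theorem 4.2 to each. ∎

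## 5. Error analysis

In this section, (1.3) is assumed, $0<\varepsilon\le1/2$, and

$$
s=\lceil\log_2(5/\eta)\rceil,\qquad N=\chi(n^2d+nhM),
$$

with $\chi$ as in Theorem 4.2. Let $\mathcal V$ be the space of the row-valued functions $v^*F$, $v\in\mathbb C^n$. Each of their entries is an output. The $L^2$ norms on $[0,1]$ and $I_j$ are denoted by $\|\cdot\|$ and $\|\cdot\|_j$, so that $v^*Gv=\|v^*F\|^2$. Let $T_j$ denote Taylor truncation to degree $q$ at $t_j$.

**Lemma 5.1.** *Put $\Theta=e^{C2^sN}$ and $\sigma=2^{-q}e^{CN}$. For all $f\in\mathcal V$ and all $j$,*

$$
\|f\|\le\Theta\|f\|_j,\qquad|f(t)-T_jf(t)|\le\sigma h^{-1/2}\|f\|_j\quad\text{for }|t-t_j|\le2h,
$$

*where $|\cdot|$ is the Euclidean norm.*

*Proof.* Both inequalities can be squared and summed over the entries, so $f$ may be taken to be scalar. Since $5h\le\eta$, Theorem 4.2 applies with $c=t_j$ and $\rho=h$. Lemma 3.1 with $H=1/4$ shows that $|f|$ is at least $e^{-CN}\max_{|t-t_j|\le4h}|f|$ on at least half of $I_j$. Hence

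$$
\max_{|t-t_j|\le4h}|f(t)|\le e^{CN}h^{-1/2}\|f\|_j.
$$

Cauchy's estimate for the Taylor coefficients gives the second inequality. The same bound gives $\|f\|_{j\pm1}\le e^{CN}\|f\|_j$, and iteration gives the first. ∎

**Theorem 5.2.** *Let $A$ and $B$ have degree at most $d$, let (1.3) hold, and let $s=\lceil\log_2(5/\eta)\rceil$. If*

$$
q\ge\chi\,(n^2d/\eta+nM)+\log_2(1/\varepsilon),
$$

*then the matrix $\widehat G$ of (2.2), computed in exact arithmetic, satisfies (1.2).*

*Proof.* Put $\theta=4\sigma\Theta$. Since $2^s\le10/\eta$, the condition on $q$, with a sufficiently large constant in $\chi$, ensures that

$$
3\cdot2^{3s/2}\theta\le\varepsilon/3. \tag{5.1}
$$

In particular, $\sigma\le1/2$ and $2^s\theta\le1/2$.

Fix $v$, and put $f=v^*F$ and $g_j=v^*X_jF_j$. Then $g_j\in\mathcal V$, $g_0=f$ and $T_jg_j=v^*X_jP_j$. The rows of $P_j$ span $T_j\mathcal V$. By (2.1), $T_jg_j$ is therefore the orthogonal projection in $L^2(I_j)$ of $T_{j-1}g_{j-1}$ onto $T_j\mathcal V$.

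This projection fixes $T_jg_{j-1}$. Thus Lemma 5.1 gives

$$
\|T_j(g_j-g_{j-1})\|_j\le\|T_{j-1}g_{j-1}-T_jg_{j-1}\|_j\le2\sigma\|g_{j-1}\|.
$$

The lemma also gives $\|g\|\le\Theta\|g\|_j\le2\Theta\|T_jg\|_j$ for every $g\in\mathcal V$. It follows that $\|g_j-g_{j-1}\|\le\theta\|g_{j-1}\|$. By induction,

$$
\|g_j-f\|\le\big((1+\theta)^j-1\big)\|f\|\le2^{s+1}\theta\|f\|,\qquad\|g_j\|\le2\|f\|.
$$

Let $\hat f$ equal $T_jg_j$ on $I_j$, so that $v^*\widehat Gv=\|\hat f\|^2$. Then

$$
\|\hat f-f\|_j\le\sigma\|g_j\|+\|g_j-f\|\le3\cdot2^s\theta\|f\|.
$$

Summing the squares and using (5.1) gives $\|\hat f-f\|\le(\varepsilon/3)\|f\|$, which implies (1.2). ∎

Only the size of $A$ on the real interval is needed for a polynomial cost. By Bernstein's inequality for polynomials, (1.3) holds with $\eta=d^{-2}$ and $M=C\max_{[0,1]}\|A\|$. The cost (2.3) is then polynomial in $n$, $m$, $d$, $\max_{[0,1]}\|A\|$ and $\log(1/\varepsilon)$.

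Both a forward and a backward error bound follow from (1.2).

**Corollary 5.3.** *Under the assumptions of Theorem 5.2, the following statements hold.*

1. *The matrices $\widehat G$ and $G$ have the same range.*
2. *If $G$ is positive definite, and $U$ and $\widehat U$ are the Cholesky factors with positive diagonals, then $\|\widehat UU^{-1}-I\|_F\le2\sqrt n\,\varepsilon$.*
3. *There are polynomials $\Delta A$ and $\Delta B$ of degree at most $d$ such that $\widehat G=G(A+\Delta A,B+\Delta B)$ and, for every $t$,*
$$\|\Delta A(t)\|\le4\varepsilon\|A(t)\|,\qquad\|\Delta B(t)\|\le\varepsilon\|B(t)\|.$$

*Proof.* The first statement is immediate from (1.2).

For the second, the upper triangular matrix $R=\widehat UU^{-1}$ satisfies $R^*R=I+E$ with $\|E\|\le\varepsilon$. Its diagonal entries are positive eigenvalues, so they lie within $\varepsilon$ of one. The strictly lower triangular part of $R^*$ equals that of $R^*-R^{-1}=ER^{-1}$, whose Frobenius norm is at most $\sqrt{2n}\,\varepsilon$.

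For the third, let $S$ be the positive definite solution of $SGS=\widehat G$ on the range of $G$ [1, Chapter 4], extended by the identity on the null space. If $Sw=\mu w$ with $w\ne0$ in the range, then $w^*\widehat Gw=\mu^2w^*Gw$. Hence $\|S-I\|\le\varepsilon$. The bounds follow from $\widehat G=G(SAS^{-1},SB)$ and

$$
SAS^{-1}-A=\big((S-I)A-A(S-I)\big)S^{-1}.\qquad∎
$$

Lemma 5.1 also gives sampling times which can be chosen without knowing the system.

**Theorem 5.4.** *Let $\xi_l$ and $\alpha_l$ be the nodes and weights of the composite Gauss–Legendre rule with $q+1$ nodes in each $I_j$, where*

$$
q\ge\chi\,(n^2d+n\eta M)+\log_2(1/\varepsilon).
$$

*Then $\widehat G=\sum_l\alpha_lF(\xi_l)F^*(\xi_l)$ satisfies (1.2) for every pair of degree at most $d$ which obeys (1.3).*

*Proof.* Let $[\,\cdot\,]_j$ be the seminorm defined by the rule on $I_j$. Its weights are positive and sum to $h$, and $[T_jf]_j=\|T_jf\|_j$. For $f\in\mathcal V$, Lemma 5.1 gives

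$$
\big|[f]_j-\|f\|_j\big|\le[f-T_jf]_j+\|f-T_jf\|_j\le2\sigma\|f\|_j.
$$

The condition on $q$ makes $2\sigma\le\varepsilon/3$. Summing the resulting bounds on $[f]_j^2$ over $j$ proves the claim. ∎

## 6. Lower bounds and the controllable subspace

The term $n^2d$ in the preceding results is needed even to reproduce the range of the Gramian.

**Theorem 6.1.** *Let $n\ge2$, $d\ge1$, $M>0$ and $D=\lfloor n^2/4\rfloor d$, and fix a bounded set $\Omega\subset\mathbb C$. Consider the pairs $(A,b)$ for which $b$ is constant, $\deg A\le d$ and $\|A\|\le M$ on $\Omega$.*

1. *For any $D-1$ points, counted with multiplicity, some such pair has a nonzero output vanishing at them.*
2. *Any rule $\sum_l\alpha_lF(\xi_l)F^*(\xi_l)$ with fewer than $D$ nodes fixed in advance gives the wrong range for some such pair.*
3. *If $q<D-1$, then for some such pair the method of Section 2 gives the wrong range for every $s$.*

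*Proof.* Put $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor$. Choose distinct real numbers $\lambda_1,\dots,\lambda_{n_1}$ and a number $\mu>0$. The functions

$$
f=\sum_{j=1}^{n_1}p_{1j}(t)e^{\lambda_jt},\qquad\deg p_{1j}<n_2d,
$$

form a space of dimension $n_1n_2d=D$. It contains a nonzero $f$ with the prescribed zeros.

Define polynomials $p_{k+1,j}$ and $c_{kj}$ by division with remainder:

$$
p_{kj}'+\lambda_jp_{kj}=\mu t^dp_{k+1,j}+c_{kj},\qquad\deg c_{kj}<d.
$$

The degree falls by at least $d$ in each step, so $p_{n_2+1,j}=0$. For $\alpha>0$, put $u_j=\alpha^{-1}e^{\lambda_jt}$ and $y_k=\sum_jp_{kj}e^{\lambda_jt}$. Then $y_1=f$, $y_{n_2+1}=0$, and

$$
u_j'=\lambda_ju_j,\qquad y_k'=\mu t^dy_{k+1}+\alpha\sum_jc_{kj}u_j.
$$

This is a system of dimension $n$ and degree at most $d$, with $f$ as one component of a solution. Its matrix is bounded by $M$ on $\Omega$ if first the $\lambda_j$ and $\mu$, and then $\alpha$, are chosen small enough. This proves the first statement.

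Write $f=v^*\Psi b$, where $b$ is a coordinate vector. Then $v^*Gv>0$. If $f$ vanishes at all nodes of a rule, then $v^*$ annihilates the matrix produced by the rule. This proves the second statement.

For the third, place all $D-1$ zeros at the origin. Then $v^*X_0P_0=0$ when $q<D-1$. Each $v^*X_jP_j$ is a projection of its predecessor, so all of them vanish and $v^*\widehat Gv=0$. ∎

A term linear in $M$ is also needed in Theorem 4.2, as the output $\cos Mt$ shows.

## 7. Conclusions

For systems with polynomial coefficients, a Cholesky factor of the finite horizon Gramian can be computed to relative accuracy in exact arithmetic, at a cost which does not depend on the distance to uncontrollability. When (1.3) holds with $\eta=1$ and $M\le nd$, and the tolerance is fixed, the order required in the worst case is $n^{2+o(1)}d$. The same quantity describes the largest number of zeros of an output in the unit disc, among systems bounded by $nd$ on the disc of radius five.

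Three matters are not settled. It is not known whether the factor $\chi$ can be replaced by a constant, or whether the term $nM$ can be replaced by $M$. Rounding errors have not been analysed, and the least squares problems (2.1) can be ill-conditioned. The absolute constants have not been evaluated, so no claim is made about performance in double precision.
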